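\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{cite}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\one}{\mathbf{1}}
\newcommand{\Lap}{\mathcal{L}}

\title{A Short Proof of Predefined-time Consensus and Simultaneous Interception along Complete Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short, self-contained proof of the cooperative guidance theorem of Gopikannan, Kumar, and Sinha. In their planar kinematic model, agents estimate the position of a stationary target over a directed graph rooted at the target, and exchange time-to-go values over a strongly connected directed graph. We show that these values agree at the predefined time along every closed-loop trajectory that lasts until then. If the trajectory is also complete, meaning that it does not break down before a first arrival, all agents reach the target together. Existence of the trajectory is presupposed in the original proof too, and a two-agent example shows that the statement is false without it. Our argument starts when the observer has converged, so the estimation transient need not be analyzed. One elementary averaging lemma, proved in full, then handles both the observer and the guidance law. No Lyapunov matrix, eigenvalue, or differential inequality is used, and the graph-dependent lower bounds on the gains are replaced by positivity.

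\medskip
\noindent\emph{\textbf{Keywords}}--- Predefined-time convergence, consensus, directed graphs, stochastic matrices, impact time.
\end{abstract}

\section{Introduction}\label{sec:intro}

Simultaneous arrival of several vehicles is often posed as a consensus problem for their estimated remaining flight times. Gopikannan, Kumar, and Sinha \cite{GKS} studied this problem for a team in which only some members sense the target. They combined a distributed observer that converges at a chosen time $t_p$ with a guidance command designed to equalize the time-to-go values at a chosen time $t_e>t_p$. Their main result, \cite[Theorem~2]{GKS}, asserts that this agreement takes place and leads to a simultaneous interception.

The only earlier proof of that theorem known to us is the one in \cite{GKS}. It follows the Lyapunov approach to prescribed-time consensus of Wang, Song, Hill, and Krsti\'c \cite{WSHK}. The observer is treated with a diagonal Lyapunov matrix and a prescribed-time comparison lemma. The guidance loop is treated with a second Lyapunov function, a mirror-graph inequality of the kind found in \cite{OM}, and a perturbation analysis that carries the estimation error through $[0,t_p]$ and then through $[t_p,t_e)$. This analysis requires the ratio of the true and estimated input coefficients to stay between two positive constants. Moreover, the inequality of \cite{OM} concerns balanced digraphs and zero-sum vectors, whereas \cite{GKS} applies it without these restrictions (see Section~\ref{sec:unbalanced}).

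Three established ideas permit a shorter route, and we claim none of them as new. The works in \cite{YKP,AYS} stretched a finite time interval into an infinite one to study distributed control with a user-defined convergence time. A general version of this device appears in \cite{SA}, and a recent application to consensus in \cite{Kuang}. The observation that averaging with a positive column of weights shrinks the gap between the largest and smallest entries of a vector goes back to Markov (see \cite{Seneta}), and arguments of this type underlie the consensus results of \cite{Moreau,RB}. Finally, it is customary to analyze a controller from the moment its finite-time observer becomes exact, as in \cite{Levant}.

Our contribution is to show that these ideas reduce the theorem to one lemma and one differentiation. After $t_p$, the predicted arrival times satisfy a linear equation of the same form as the observer. That equation reaches consensus from any starting vector, so the perturbation analysis can be omitted entirely. We prove the convergence directly from the exponential series, without appealing to an asymptotic consensus theorem or to any lemma of \cite{GKS}. The result covers all graphs and gains admitted in \cite{GKS}, balanced or not, as well as arbitrarily small positive gains.

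One point of interpretation should be stated at the outset. The command has denominators that can vanish, and the proof in \cite{GKS} proceeds along a closed-loop trajectory whose existence it takes for granted. We make this premise explicit and prove the theorem for every such trajectory. If the theorem is read as also asserting existence from every initial state, then it is false, as Section~\ref{sec:counter} shows.

Section~\ref{sec:problem} states the model and proves the averaging lemma. Section~\ref{sec:main} proves the theorem. Section~\ref{sec:eval}, which the proof does not need, examines the hypotheses through examples, and Section~\ref{sec:conclusions} concludes.

\section{Background and Problem Formulation}\label{sec:problem}

We use the model and the feedback laws of \cite{GKS}. There are $N$ interceptors moving in a plane with constant speeds $V_i>0$, and a stationary target at $\mathbf p\in\mathbb R^2$. Write $r_i$ for the range, $\theta_i$ for the line-of-sight angle, $\gamma_i$ for the heading, and $\sigma_i=\gamma_i-\theta_i$ for the lead angle. With the lateral acceleration $a_{M_i}$ as input,
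\begin{equation}\label{eq:kin}
\dot r_i=-V_i\cos\sigma_i,\qquad r_i\dot\theta_i=-V_i\sin\sigma_i,\qquad V_i\dot\gamma_i=a_{M_i}.
\end{equation}
The time-to-go estimate \cite{SK,GKS}, with a constant $k_i>6$, is
\begin{equation}\label{eq:tgo}
T_i=\frac{r_i}{V_i}\left(1+\frac{\sin^2\sigma_i}{k_i}\right),
\qquad\text{so that}\qquad
\frac{r_i}{V_i}\le T_i\le\left(1+\frac1{k_i}\right)\frac{r_i}{V_i}.
\end{equation}

For a digraph without loops, let $a_{ij}=1$ if there is an edge from $j$ to $i$, and $a_{ij}=0$ otherwise. Its Laplacian is given by $(\Lap\mathbf x)_i=\sum_j a_{ij}(x_i-x_j)$, and hence $\Lap\one=\mathbf 0$. A \emph{root} is a node from which every node can be reached by a directed path.

\begin{assumption}[\cite{GKS}]\label{asm:graphs}
The sensing graph $\mathscr S$ has nodes $0,1,\dots,N$. Node $0$ represents the target, is a root, and has no incoming edge. The actuation graph $\mathscr A$ has nodes $1,\dots,N$ and is strongly connected. Its Laplacian is denoted by $\Lap_I$.
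\end{assumption}

For $t_c>0$, the scaling function is
\begin{equation}\label{eq:f}
f(t,t_c)=
\begin{cases}
\dfrac{t_c}{\pi}\sin\dfrac{\pi t}{t_c}+t-t_c, & 0\le t<t_c,\\[6pt]
1, & t\ge t_c.
\end{cases}
\end{equation}
On $[0,t_c)$ it is negative and increases to zero. Fix $0<t_p<t_e$ and put
\begin{equation}\label{eq:gains}
g_p(t)=\alpha-\beta\frac{\dot f(t,t_p)}{f(t,t_p)},\qquad
g_e(t)=\zeta-\eta\frac{\dot f(t,t_e)}{f(t,t_e)}.
\end{equation}
The observer, with $a_{ij}$ taken from $\mathscr S$ and $\hat{\mathbf p}_0\equiv\mathbf p$, is
\begin{equation}\label{eq:obs}
\dot{\hat{\mathbf p}}_i=-g_p(t)\sum_{j=0}^N a_{ij}(\hat{\mathbf p}_i-\hat{\mathbf p}_j).
\end{equation}
A hat on an engagement variable means that it is computed with $\hat{\mathbf p}_i$ in place of $\mathbf p$. The guidance command is
\begin{equation}\label{eq:cmd}
a_{M_i}=V_i\dot{\hat\theta}_i
+\frac{V_i^2k_i(\cos\hat\sigma_i-1+u_i)}{\hat r_i\sin2\hat\sigma_i}
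+\frac{V_i^2\sin\hat\sigma_i}{2\hat r_i},
\qquad
\mathbf u=-g_e(t)\Lap_I\mathbf T.
\end{equation}
In \cite{GKS}, $\mathbf u$ is written with the errors $e_i=T_i-t_{\mathrm{go}_d}$ from a common reference, which cancels because $\Lap_I\one=\mathbf 0$. Everything below holds whether $\mathbf T$ in \eqref{eq:cmd} is computed from the true or the estimated variables.

\begin{definition}\label{def:traj}
Solutions are continuous, are locally absolutely continuous away from the instants at which a gain blows up, and satisfy their equations almost everywhere. A \emph{trajectory} is a solution of \eqref{eq:kin}, \eqref{eq:obs}, and \eqref{eq:cmd}, with all $r_i>0$, on an interval $J$ starting at $0$. Here \eqref{eq:cmd} need only hold after multiplication by $\hat r_i\sin2\hat\sigma_i$. Let $t_1=\sup J$. The trajectory is \emph{complete} if either $t_1=\infty$ or at least one $r_i(t)$ tends to zero as $t\to t_1^-$.
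\end{definition}

Completeness does not presuppose that any interceptor arrives. It only excludes a solution that stops while all of them are still away from the target. The following lemma is the sole convergence result that we need.

\begin{lemma}\label{lem:avg}
Let $\Lap$ be the Laplacian of a digraph with a root. Let $g(t)=b-c\dot f(t,t_c)/f(t,t_c)$ with $b\ge0$ and $c>0$, and let $0\le t_0<t_c$. Suppose that $\dot{\mathbf x}=-g(t)\Lap\mathbf x$ on an interval containing $[t_0,t_c)$. Then there is a number $x_*$ such that $\mathbf x(t)\to x_*\one$ as $t\to t_c^-$, and $\mathbf x(t)=x_*\one$ for all $t\ge t_c$ in that interval.
\end{lemma}

\begin{proof}
Put $\mathbf y(s)=e^{-s\Lap}\mathbf x(t_0)$. On $[t_0,t_c)$, the solution is $\mathbf x(t)=\mathbf y(s(t))$, where
\begin{equation}\label{eq:clock}
s(t)=\int_{t_0}^t g(\tau)\,d\tau=b(t-t_0)+c\ln\frac{f(t_0,t_c)}{f(t,t_c)}\longrightarrow\infty
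\quad\text{as }t\to t_c^-.
\end{equation}
If the graph has $n$ nodes, then $\mathbf B=n\mathbf I-\Lap$ is entrywise nonnegative, with $B_{ij}=a_{ij}$ for $i\ne j$. Therefore
\[
e^{-s\Lap}=e^{-ns}\sum_{\ell\ge0}\frac{s^\ell\mathbf B^\ell}{\ell!}
\]
is nonnegative for $s\ge0$, and its rows sum to one since $\Lap\one=\mathbf 0$. It follows that the intervals $H(s)=[\min_i y_i(s),\max_i y_i(s)]$ are nested and decreasing.

Let $v$ be a root. A path of length $\ell$ from $v$ to $i$ gives $(\mathbf B^\ell)_{iv}>0$, so all entries in column $v$ of $e^{-\Lap}$ are at least some $\delta>0$. If $H(s)=[m,M]$, applying $e^{-\Lap}$ to the nonnegative vectors $\mathbf y(s)-m\one$ and $M\one-\mathbf y(s)$ yields, for every $i$,
\[
y_i(s+1)-m\ge\delta\,(y_v(s)-m),\qquad M-y_i(s+1)\ge\delta\,(M-y_v(s)).
\]
Hence $H(s+1)$ has length at most $(1-\delta)(M-m)$. The intervals thus shrink to a point $x_*$, and \eqref{eq:clock} gives $\mathbf x(t)\to x_*\one$. For $t\ge t_c$, continuity gives $\mathbf x(t)=e^{-b(t-t_c)\Lap}x_*\one=x_*\one$.
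\end{proof}

\begin{problem}\label{pr:main}
Under Assumption~\ref{asm:graphs}, show that the values $T_i$ agree from $t_e$ onward along every trajectory that lasts until $t_e$, and that all ranges vanish together if this trajectory is complete.
\end{problem}

\section{Convergence of the Cooperative Estimation-Guidance Scheme}\label{sec:main}

We solve Problem~\ref{pr:main} by applying Lemma~\ref{lem:avg} once to each graph. The two theorems below correspond to Theorems~1 and~2 of \cite{GKS}.

\begin{theorem}[Exact Estimation]\label{thm:obs}
Under Assumption~\ref{asm:graphs}, let $\alpha\ge0$ and $\beta>0$. For any initial estimates, the solution of \eqref{eq:obs} satisfies $\hat{\mathbf p}_i(t)\to\mathbf p$ as $t\to t_p^-$, and $\hat{\mathbf p}_i(t)=\mathbf p$ for $t\ge t_p$.
\end{theorem}

\begin{proof}
Node $0$ has no incoming edge, so \eqref{eq:obs} also holds for $i=0$. Apply Lemma~\ref{lem:avg} to each Cartesian coordinate of $(\hat{\mathbf p}_0,\dots,\hat{\mathbf p}_N)$. The common value is $\mathbf p$ because $\hat{\mathbf p}_0\equiv\mathbf p$.
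\end{proof}

\begin{theorem}[Time-to-go Consensus and Simultaneous Interception]\label{thm:main}
Under Assumption~\ref{asm:graphs}, let $\alpha,\zeta\ge0$, $\beta,\eta>0$, and $0<t_p<t_e$. For every trajectory on an interval $J\supseteq[0,t_e)$, there is a number $t_f$ with the following properties.
\begin{enumerate}
\item[(i)] For every $i$, $T_i(t)\to t_f-t_e$ as $t\to t_e^-$, and $T_i(t)=t_f-t$ for all $t\ge t_e$ in $J$.
\item[(ii)] If the trajectory is complete, then $t_1=t_f$, and $r_i(t)\to0$ as $t\to t_f^-$ for every $i$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $t>t_p$, Theorem~\ref{thm:obs} allows us to remove all hats from \eqref{eq:cmd}. Since $a_{M_i}-V_i\dot\theta_i=V_i\dot\sigma_i$, multiplying \eqref{eq:cmd} by $r_i\sin2\sigma_i/(k_iV_i^2)$ gives
\[
\frac{r_i\sin2\sigma_i}{k_iV_i}\,\dot\sigma_i=\cos\sigma_i\left(1+\frac{\sin^2\sigma_i}{k_i}\right)-1+u_i .
\]
Differentiating \eqref{eq:tgo}, we therefore obtain
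\begin{equation}\label{eq:Tdot}
\dot T_i=-\cos\sigma_i\left(1+\frac{\sin^2\sigma_i}{k_i}\right)+\frac{r_i\sin2\sigma_i}{k_iV_i}\,\dot\sigma_i=-1+u_i .
\end{equation}
As $\Lap_I\one=\mathbf 0$, the predicted arrival times $z_i=t+T_i$ satisfy
\begin{equation}\label{eq:z}
\dot{\mathbf z}=-g_e(t)\Lap_I\mathbf z\qquad(t>t_p).
\end{equation}
Every node of $\mathscr A$ is a root. Lemma~\ref{lem:avg}, with $t_0=t_p$ and $t_c=t_e$, proves (i) with $t_f=x_*$.

Since $T_i>0$ on $J$, (i) shows that $t_1$ is finite and that every $T_i$ tends to $t_f-t_1$ as $t\to t_1^-$. If the trajectory is complete, some $r_i$ tends to zero, and the upper bound in \eqref{eq:tgo} forces $t_f-t_1=0$. The lower bound in \eqref{eq:tgo} then shows that every $r_i$ tends to zero. This proves (ii).
\end{proof}

\begin{remark}
The proof does not use the command before $t_p$, so it needs no relation between the true and estimated lead angles during that period. Boundedness of the time-to-go values on $[0,t_p]$, which \cite{GKS} derives from its perturbation analysis, is automatic. Indeed, $|\dot r_i|\le V_i$ gives $0<T_i(t)\le(1+1/k_i)(r_i(0)/V_i+t)$ under any steering.
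\end{remark}

\begin{remark}
The reference in \cite{GKS} can now be identified as $t_{\mathrm{go}_d}=t_f-t$, so that $e_i=z_i-t_f$. Because $t_f$ lies in all the nested intervals of Lemma~\ref{lem:avg}, $\max_i|e_i|$ is nonincreasing after $t_p$, and
\[
\max_i|e_i(t)|\le(1-\delta)^{\lfloor s(t)\rfloor}\max_{i,j}|T_i(t_p)-T_j(t_p)|,\qquad t_p\le t<t_e .
\]
Here $\delta$ belongs to $\mathscr A$ and $s(t)=\int_{t_p}^t g_e(\tau)\,d\tau$. Like the statement of \cite[Theorem~2]{GKS}, Theorem~\ref{thm:main} concerns the kinematic model and asserts no bound on the command. The autopilot theorem of \cite{GKS} is a separate result, which is neither used nor treated here.
\end{remark}

This finishes the proof of the main result. As a supplement, we note that a complete continuation always exists when the lead angles at $t_e$ are acute. The monotonicity used below is also observed in \cite{GKS}.

\begin{proposition}\label{prop:end}
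In the setting of Theorem~\ref{thm:main}, every trajectory on $[0,t_e]$ with $|\sigma_i(t_e)|<\pi/2$ for all $i$ extends to a complete trajectory.
\end{proposition}

\begin{proof}
Continue each interceptor with $\hat{\mathbf p}_i=\mathbf p$ and $u_i=0$, that is, by
\[
\dot r_i=-V_i\cos\sigma_i,\qquad
\dot\sigma_i=-\frac{V_i}{2r_i}\left(\frac{k_i}{\cos\sigma_i}-1-\cos\sigma_i\right)\tan\frac{\sigma_i}{2}.
\]
This system is smooth for $r_i>0$ and $|\sigma_i|<\pi/2$, and the term in parentheses is positive there. Hence $|\sigma_i|$ does not increase, $\dot r_i\le-V_i\cos\sigma_i(t_e)<0$, and the solution exists until $r_i$ reaches zero. By \eqref{eq:Tdot} and Theorem~\ref{thm:main}(i), $T_i=t_f-t$ along it, so \eqref{eq:tgo} shows that this happens at $t_f$ for every $i$. Finally, $\Lap_I\mathbf T=\mathbf 0$ on $[t_e,t_f)$, so $\mathbf u=\mathbf 0$ is indeed the value prescribed by \eqref{eq:cmd}.
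\end{proof}

\section{Evaluation of the Hypotheses}\label{sec:eval}

In the first two examples, the initial estimates are exact. Then $\hat{\mathbf p}_i\equiv\mathbf p$, and \eqref{eq:z} holds from $t=0$.

\subsection{An Engagement that Cannot Reach Consensus}\label{sec:counter}

Take two interceptors that communicate in both directions, with $V_i=1$, $k_i=10$, $\sigma_i(0)=\pi/4$, $r_1(0)=20$, and $r_2(0)=40$. Under any steering whatsoever, \eqref{eq:tgo} and $|\dot r_i|\le1$ give
\[
T_1(t)\le1.1\,(20+t)<40-t\le T_2(t)\qquad(0\le t\le8).
\]
Consensus by a time $t_e\le8$ is therefore impossible, however the command is interpreted at its singularities.

Under \eqref{eq:cmd}, a larger $t_e$ does not help. Equation \eqref{eq:z} conserves $z_1+z_2=21+42$, so a trajectory on $[0,t_e)$ would have $z_2\to31.5$, whereas $z_2\ge t+r_2\ge40$. Thus no trajectory from this state lasts until $t_e$, for any admissible gains and times. The existence premise cannot be removed from Theorem~\ref{thm:main} or from \cite[Theorem~2]{GKS}. In particular, the well-posedness asserted after that theorem in \cite{GKS} does not hold for all nonzero initial lead angles.

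\subsection{Engagements with Complete Trajectories}

The premise is not vacuous. Put $\rho_i=r_i/V_i$ and $D=\max_{i,j}|T_i(0)-T_j(0)|$. Suppose that, for every $i$,
\begin{equation}\label{eq:suff}
|\sigma_i(0)|<\frac\pi2,\qquad
D+t_e<\frac{\rho_i(0)}{k_i}\min\{\sin^2\sigma_i(0),\cos^2\sigma_i(0)\}.
\end{equation}
For $t<t_e$, the closed loop is smooth in the region where all $r_i>0$ and $0<|\sigma_i|<\pi/2$. While the solution remains there, $\rho_i(0)-t\le\rho_i(t)\le\rho_i(0)$, and the nested intervals give $|t+T_i(t)-T_i(0)|\le D$. Consequently, neither of the quantities
\[
\frac{\rho_i\sin^2\sigma_i}{k_i}=T_i-\rho_i,\qquad
\frac{\rho_i\cos^2\sigma_i}{k_i}=\left(1+\frac1{k_i}\right)\rho_i-T_i
\]
falls more than $D+t_e$ below its initial value. By \eqref{eq:suff}, the solution stays in a compact subset of the region and so exists on $[0,t_e)$. Both $\rho_i$ and $T_i$ have limits at $t_e$. Hence so does $\sigma_i$, whose sign is constant. Proposition~\ref{prop:end} now supplies a complete trajectory.

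\subsection{An Unbalanced Actuation Graph}\label{sec:unbalanced}

The four-agent simulations of \cite{GKS} use the edges $1\to2$, $1\to3$, $3\to2$, $2\to4$, and $4\to1$. For $\mathbf x=(3,2,2,2)^\top$, one finds $\Lap_I\mathbf x=(1,-1,-1,0)^\top$ and $\mathbf x^\top\Lap_I\mathbf x=-1$. The inequality $\mathbf x^\top\Lap_I\mathbf x\ge\lambda_2\|\mathbf x\|^2$ of \cite[Lemma~3]{GKS}, in which $\lambda_2>0$ is the Fiedler eigenvalue of the mirror graph, therefore fails as stated. Theorem~\ref{thm:main} applies to this graph without change, since Lemma~\ref{lem:avg} asks only for a root.

\section{Concluding Remarks}\label{sec:conclusions}

In the scheme of \cite{GKS}, the target estimates and, after $t_p$, the predicted arrival times are both averaging processes run on a clock that diverges at a chosen instant. This gives time-to-go consensus along every trajectory that lasts until $t_e$, for all positive gains. Since the time-to-go estimate is comparable to the range, the interception is simultaneous whenever that trajectory is complete. Such trajectories exist from some initial states and not from others, and we have not attempted to characterize these states exactly.

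\end{document}
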